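# Reverse Doeblin coefficients: A sharp threshold for dimension-free bounds on expansion coefficients

Claude

*Autonomous unpublished manuscript*

**Abstract.** Reverse Doeblin coefficients bound the trace distance expansion coefficient of a quantum channel from below by degrading the channel into a simple channel on its input space. We determine when this method can give a guarantee that is independent of the dimension. For every $\epsilon>0$ we construct a channel with expansion coefficient at least $1/\sqrt2$ that has no linear left inverse of norm below $1/\epsilon$. No degradation into a channel on the input space then certifies more than $\epsilon$. The constant $1/\sqrt2$ is optimal: for a channel with expansion coefficient $\theta$ and input dimension $d$, a semidefinite program of reverse Doeblin type certifies at least $2\theta^2-1-d^{-1/2}$. For fixed $\theta>1/\sqrt2$ and $d\to\infty$, this guarantee is within a factor $1.21$ of the best possible for the method.

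## I. Introduction

For classical channels, the relation between preserving distances and being invertible is part of the geometry of $L_1$. Dor [1] proved that a copy of $\ell_1^n$ in $L_1$ with distortion $1/\theta<\sqrt2$ is the range of a projection of norm at most $1/(2\theta^2-1)$. For real scalars he also showed that distortion below $1.6$ suffices for a bound independent of $n$, see [2, Section II]. Bourgain [3] showed that bounded distortion does not suffice in general.

For a quantum channel $\mathcal N$, preservation of distances is measured by the expansion coefficient
$$
\check\eta(\mathcal N)=\inf_{\rho\ne\sigma}\frac{\|\mathcal N(\rho)-\mathcal N(\sigma)\|_1}{\|\rho-\sigma\|_1}.
$$
If it equals one, the channel is reversible [4]. Hirche [5] bounded it from below with the reverse Doeblin coefficient, a semidefinite program (SDP) that degrades $\mathcal N$ into a depolarizing channel. He then improved the bound twice by changing the target channel. George, Hirche, Nuradha and Wilde [6] extended the first bound to the complete expansion coefficient. Related work covers other divergences [7], refinements of $\check\eta$ [8], and limitations of the forward Doeblin coefficients [9].

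Here we ask how much can be gained by allowing every target channel on the input space. That is, we study
$$
\check\delta(\mathcal N):=\sup_{\mathcal D}\,\check\eta(\mathcal D\circ\mathcal N),
$$
where $\mathcal D$ runs over all channels from the output space of $\mathcal N$ back to its input space. Our main result is that, with the infimum taken over all finite dimensions,
$$
\inf\{\check\delta(\mathcal N):\check\eta(\mathcal N)\ge\theta\}>0\quad\Longleftrightarrow\quad\theta>\frac1{\sqrt2}. \tag{1}
$$

One direction is a quantum version of Dor's argument and leads to a new SDP bound. The main work is the other direction, a construction that reaches $1/\sqrt2$ exactly. Since $1/1.6<1/\sqrt2$, Dor's theorem excludes an embedding of real $\ell_1^n$ with the properties of our example. The construction combines two kinds of noise, one built from random unitaries on blocks of very different sizes and one from anticommuting observables.

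Section II collects definitions and tools. Section III gives the SDP bound and Section IV the construction. Section V discusses consequences, and we conclude in Section VI.

## II. Background and definitions

Channels map a system $A$ of dimension $d\ge2$ to a finite-dimensional system $B$. We write $\mathcal H(A)$ for the Hermitian operators and $\mathcal H_0(A)$ for the traceless ones. Thus $\check\eta(\mathcal N)$ is the minimum of $\|\mathcal N(X)\|_1/\|X\|_1$ over nonzero $X\in\mathcal H_0(A)$. For a matrix, $\|T\|$ is the operator norm and $\operatorname{Re}T=(T+T^*)/2$. For a linear map on Hermitian operators, $\|\mathcal L\|$ is the induced trace norm. We write $\mathcal M\ge\mathcal M'$ if $\mathcal M-\mathcal M'$ is completely positive.

The coefficients $\check\alpha$, $\check\alpha^T$ and $\check\alpha^H$ of [5] are the least $p$ for which $\mathcal N$ can be degraded into, respectively,
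$$
\rho\mapsto(1-p)\rho+p\,\mathbb 1/d,\qquad \rho\mapsto(1-p)\rho^T+p\,\mathbb 1/d,\qquad \rho\mapsto(1-p)\rho+p\,\sigma ,
$$
where in the last case $\sigma$ is any Hermitian operator of trace one.

A *left inverse* of $\mathcal N$ is a linear map $\mathcal L:\mathcal H_0(B)\to\mathcal H(A)$ with $\mathcal L\circ\mathcal N=\mathrm{id}$ on $\mathcal H_0(A)$. No positivity is required. Let $\check\lambda(\mathcal N)$ be the supremum of $1/\|\mathcal L\|$ over all left inverses, or zero if there is none.

**Lemma II.1.** *For every channel,*
$$
1-\min\{\check\alpha,\check\alpha^T,\check\alpha^H\}\le\check\delta\le\check\lambda\le\check\eta .
$$

*Proof.* Each of the three targets has expansion coefficient $|1-p|$, which gives the first inequality. If $\check\eta(\mathcal D\circ\mathcal N)>0$, then $\mathcal D\circ\mathcal N$ is a bijection of $\mathcal H_0(A)$. So $(\mathcal D\circ\mathcal N)^{-1}\circ\mathcal D$ is a left inverse of norm at most $1/\check\eta(\mathcal D\circ\mathcal N)$. Finally, $\|X\|_1\le\|\mathcal L\|\,\|\mathcal N(X)\|_1$ for every left inverse. ∎

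We use three known facts about independent Haar unitaries $U,U_1,\dots,U_m$ in dimension $k$. Here $\tau$ is the normalized trace.

* **(R1) Asymptotic freeness** [10]. Fix $C$ and a noncommutative polynomial $q$. As $k\to\infty$, $\mathbb E\,\tau[q(\zeta,U\zeta U^*)]-\tau[q(\zeta,\zeta')]\to0$ uniformly over $\|\zeta\|\le C$, where $\zeta'$ is a free copy of $\zeta$. Also, $\tau[w(U_1,\dots,U_m)]\to0$ in probability for every nontrivial reduced word $w$.
* **(R2) Concentration** [11, Theorem 5.17]. If $\Phi(U_1,\dots,U_m)$ is $L$-Lipschitz for the $\ell_2$-sum of the Hilbert–Schmidt metrics, then $\Pr[\Phi\le\mathbb E\Phi-t]\le e^{-(k-2)t^2/(24L^2)}$.
* **(R3) Expansion** [12]. For $m\ge2$, the spectral radius of $X\mapsto\frac1{2m}\sum_f(U_fXU_f^*+U_f^*XU_f)$ on traceless matrices tends in probability to $\sqrt{2m-1}/m$ as $k\to\infty$.

## III. Reverse Doeblin minorization

Doeblin's condition minorizes a channel by a replacer channel. We instead minorize a degraded version of the channel by the identity:
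$$
\check\mu(\mathcal N):=\max\{\mu:\ \mathcal D\circ\mathcal N\ge\mu\,\mathrm{id}\ \text{ for some channel }\mathcal D\}.
$$
The constraint is a linear matrix inequality in $\mu$ and the Choi operator of $\mathcal D$, so this is an SDP. If it holds, then $\mathcal D\circ\mathcal N=\mu\,\mathrm{id}+(1-\mu)\mathcal M$ for a channel $\mathcal M$. The triangle inequality gives $2\check\mu-1\le\check\delta$.

**Theorem III.1.** *Let $\theta=\check\eta(\mathcal N)$. Then*
$$
\check\delta(\mathcal N)\ge2\check\mu(\mathcal N)-1\ge2\theta^2-1-\frac1{\sqrt d}
\qquad\text{and}\qquad
1-\check\alpha(\mathcal N)\ge\frac{\theta}{4d^2}.
$$

The decoder in the proof is an average over lifted observables, as in the stability theorem of Gowers and Hatami [13].

*Proof.* Assume $\theta>0$ and let $O$ be a Hermitian unitary on $A$. The functional $\mathcal N(X)\mapsto\theta\operatorname{Tr}OX$ on $\mathcal N(\mathcal H_0(A))$ has norm at most one. By Hahn–Banach there are a Hermitian contraction $O'$ and a real $c_O$ with
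$$
\mathcal N^*(O')=\theta O+c_O\mathbb 1 .
$$
If $O\neq\pm\mathbb 1$, then $|c_O|\le1-\theta$, because $\mathcal N^*(O')$ is a contraction. For $O=\pm\mathbb 1$ we take $O'=\pm\theta\mathbb 1$ and $c_O=0$.

Choose $O$ at random, with a unitarily invariant law such that $\mathbb E(\operatorname{Tr}O)^2=1$. For odd $d$ take trace one. For even $d$ take trace two with probability $1/4$ and trace zero otherwise. Then $\mathbb E\,O\otimes O$ is the swap operator divided by $d$, which says that the functions $\sqrt d\,O_{ab}$ are orthonormal. By Carathéodory's theorem we may pass to a finitely supported law with the same property.

Put $K_{ab}=\sqrt d\,\mathbb E[\overline{O_{ab}}\,O']$ and $c_{ab}=\sqrt d\,\mathbb E[\overline{O_{ab}}\,c_O]$. Bessel's inequality and orthonormality give
$$
\sum_{a,b}K_{ab}^*K_{ab}\le\mathbb 1,\qquad\sum_{a,b}|c_{ab}|^2\le(1-\theta)^2,\qquad\mathcal N^*(K_{ab})=\frac\theta{\sqrt d}|a\rangle\langle b|+c_{ab}\mathbb 1 .
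$$
Let $\mathcal D_0$ be the trace non-increasing map that applies $\sum_{a,b}|b\rangle\otimes|a\rangle\otimes K_{ab}$ and keeps the first factor. Let $V$ be a Stinespring isometry of $\mathcal N$. Project the environment of $\mathcal D_0\circ\mathcal N$ onto the unit vector $d^{-1/2}\sum_a|a\rangle\otimes V|a\rangle$. This gives the Kraus operator
$$
T=d^{-1/2}\sum_{a,b}|b\rangle\langle a|\,\mathcal N^*(K_{ab})=\theta\mathbb 1+d^{-1/2}\sum_{a,b}c_{ab}|b\rangle\langle a| .
$$
Its singular values are at least $\kappa=(\theta-(1-\theta)/\sqrt d)_+$. If $\kappa>0$, follow $\mathcal D_0$ by the contraction $\kappa T^{-1}$ and add a completely positive term to obtain a channel. This shows $\check\mu\ge\kappa^2\ge\theta^2-1/(2\sqrt d)$.

For the second claim, let $O_0$ be the traceless part of $O$ and set
$$
\mathcal D(Y)=\operatorname{Tr}(Y)\frac{\mathbb 1}d+\frac1{4d}\,\mathbb E\big[\operatorname{Tr}\big((O'-c_O\mathbb 1)Y\big)\,O_0\big].
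$$
This map preserves the trace. Its Choi operator is positive because $O'-c_O\mathbb 1$ and $O_0$ have norm at most $2$. Since $\mathbb E[\operatorname{Tr}(OX)O]=X/d$, the channel $\mathcal D\circ\mathcal N$ is depolarizing with $1-p=\theta/(4d^2)$. ∎

### A. Example

The coefficients of [5] have no dimension-free guarantee, even for weak noise. Let $Z$ be a traceless Hermitian unitary, let $0<q<1/2$, and put $\mathcal N(\rho)=(1-q)\rho+qZ\rho Z$. Then $\check\eta=2\check\mu-1=1-2q$.

A map degrading $\mathcal N$ into $(1-p)\,\mathrm{id}+p\,\sigma\operatorname{Tr}$ must equal $(1-p)\mathcal N^{-1}+p\,\sigma\operatorname{Tr}$. Evaluating its normalized Choi operator on the maximally entangled vector associated with $Z$ gives $(1-p)q/(1-2q)\le p/d^2$. Hence $1-\check\alpha\le1-\check\alpha^H\le1/(qd^2)$. Moreover, $1-\check\alpha^T\le1/(d+1)$ for every channel [5].

## IV. Channels at the threshold

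We now show that little further improvement is possible.

**Theorem IV.1.** *Let $\theta\in[1/\sqrt2,1]$ and $\epsilon>0$. There are channels $\mathcal N$ of arbitrarily large input dimension such that $\|\mathcal N(X)\|_1\ge\theta\|X\|_1$ for all Hermitian $X$, and*
$$
\check\lambda(\mathcal N)\le\frac{\sqrt2\,\theta-1}{\sqrt2-1}+\epsilon .
$$

**Corollary IV.2.** *Equation (1) holds, and it also holds with $\check\lambda$ in place of $\check\delta$.*

*Proof.* For $\theta\le1/\sqrt2$, apply Theorem IV.1 at $1/\sqrt2$ and Lemma II.1. For $\theta>1/\sqrt2$, use the first bound of Theorem III.1 for large $d$ and the second for the finitely many remaining $d$. ∎

For $\theta>1/\sqrt2$, the ratio of $(\sqrt2\theta-1)/(\sqrt2-1)$ to $2\theta^2-1$ is at most $(1+\sqrt2)/2<1.21$. So the two theorems agree up to this factor as $d\to\infty$.

The rest of this section proves Theorem IV.1.

### A. Two lemmas

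Let $X$ be a Hermitian $2\times2$ block matrix. For $\operatorname{Re}s>0$ and $t>0$ put
$$
F(s)=iX_{11}+X_{12}(s+iX_{22})^{-1}X_{21},\qquad\zeta_t=F(t)/t .
$$
The function $F$ is holomorphic and $\operatorname{Re}F(s)\ge0$. Coulson's formula [14] reads $\|X\|_1=\frac2\pi\int_0^\infty\log|\det(1+iX/t)|\,dt$. Taking a Schur complement gives
$$
\|X\|_1=\|X_{22}\|_1+\frac2\pi\int_0^\infty\log|\det(1+\zeta_t)|\,dt. \tag{2}
$$

For $\operatorname{Re}z\ge0$ define $\Psi(z)=\frac12(1+2\operatorname{Re}z+|1+2z|)$, so that $1\le\Psi(z)\le|1+2z|$. For a matrix $\zeta$ with $\operatorname{Re}\zeta\ge0$, let $\Psi(\zeta)$ be the product of $\Psi(z)$ over its eigenvalues. We set
$$
a(X)=\|X_{22}\|_1+\frac1\pi\int_0^\infty\log\Psi(\zeta_t)\,dt,\qquad b(X)=\frac1\pi\int_0^\infty\log|\det(1+2\zeta_t)|\,dt .
$$
Applying (2) to a rescaled matrix shows that
$$
b(X)=\tfrac12\|\tilde X\|_1-\tfrac12\|X_{22}\|_1,\qquad\tilde X=\begin{pmatrix}2X_{11}&\sqrt2X_{12}\\\sqrt2X_{21}&X_{22}\end{pmatrix}. \tag{3}
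$$

The quantities $a$ and $b$ will bound the two kinds of noise in our channel. The next lemma shows that they compensate each other.

**Lemma IV.3.** *For every Hermitian block matrix, $a(X)+(\sqrt2-1)\,b(X)\ge\|X\|_1$.*

*Proof.* Fix $t$. Choose an orthonormal basis in which $\zeta_t$ is triangular, with diagonal entries $z_k=p_k+iq_k$.

Put $c=t/\sqrt2$. Let $c+f_k(s)$ be the ratio of the $k$-th and $(k-1)$-th leading principal minors of $c+F(s)$. This ratio equals $\langle x|c+F(s)|x\rangle$, where $x$ is the vector with $x_k=1$, later coordinates zero, and $((c+F(s))x)_l=0$ for $l<k$. Hence $f_k$ is holomorphic and $\operatorname{Re}f_k\ge0$. By triangularity, $f_k(t)=tz_k$.

The Schwarz–Pick lemma for the half-plane now gives $f_k(\sqrt2t)=t(iq_k+p_kw)$, with $w$ in the disc whose diameter is $[1/\sqrt2,\sqrt2]$. This also holds if $p_k=0$, since $f_k$ is then constant. Therefore
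$$
|\det(1+2\zeta_{\sqrt2t})|=\prod_k\Big|1+\frac{f_k(\sqrt2t)}c\Big|\ge\prod_k\Big(\big|1+\tfrac32p_k+i\sqrt2q_k\big|-\tfrac12p_k\Big). \tag{4}
$$

We claim that for $z=p+iq$ with $p\ge0$,
$$
\Big(\big|1+\tfrac32p+i\sqrt2q\big|-\tfrac12p\Big)^2\ge|1+z|^2\,\frac{|1+2z|}{\Psi(z)}. \tag{5}
$$
Write $h=1+\frac32p$, $H=\sqrt{h^2+2q^2}$, $v=1+2p$ and $u=|1+2z|\ge v$. The two sides of (5) equal
$$
|1+z|^2+q^2\Big(1-\frac{2p}{H+h}\Big)\qquad\text{and}\qquad|1+z|^2+q^2\,\frac{u^2+2v+1}{(u+v)^2}.
$$
We have
$$
(u+v)^2-(u^2+2v+1)=2p(2u+v)+(2u-v-1)\ge2p(2u+v).
$$
So it suffices to show $(2u+v)(H+h)\ge(u+v)^2$. From $h\ge\frac34v$ we get $H^2\ge\frac{u^2}2+\frac{v^2}{16}\ge(\frac u2+\frac v4)^2$. Thus $H+h\ge\frac u2+v$, and (5) follows.

Together, (4) and (5) give
$$
2\log|\det(1+2\zeta_{\sqrt2t})|+\log\Psi(\zeta_t)\ge2\log|\det(1+\zeta_t)|+\log|\det(1+2\zeta_t)| .
$$
Integrating against $dt/\pi$ and using (2) yields $\sqrt2\,b(X)+a(X)\ge\|X\|_1+b(X)$. ∎

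**Lemma IV.4.** *For all $C,\epsilon'>0$ there is an $m$ such that, with probability tending to one as $k\to\infty$, independent Haar unitaries $U_1,\dots,U_m$ in dimension $k$ satisfy the following.*

1. *For every $\zeta$ with $\operatorname{Re}\zeta\ge0$ and $\|\zeta\|\le C$,*
$$
\frac1m\sum_f\log|\det(1+\zeta+U_f\zeta U_f^*)|\ge\log\Psi(\zeta)-\epsilon'k .
$$
2. *For every projection $Q$, $\ \frac1m\sum_f\|QU_fQ\|_2^2\le\epsilon'\operatorname{Tr}Q+(\operatorname{Tr}Q)^2/k$.*

The proof is in Appendix A.

### B. The construction

Fix a small $\xi>0$ and an integer $r\ge\xi^{-2}$. All constants in $O(\cdot)$ below are absolute. We choose the remaining data in three steps.

**Signs.** Take $n$ so large that $(n+1)^rn^{-r-1}\le\xi/2$, and put $J=n^{2r+3}$. Choose $\sigma_1,\dots,\sigma_J\in\{\pm1\}^n$ such that
$$
|\sigma_i\cdot\sigma_j|\le\xi n\quad(i\ne j),\qquad\Big|\frac1J\sum_j\prod_{a\in T}\sigma_{j,a}\Big|\le n^{-r-1}\quad(T\subseteq\{1,\dots,n\},\ 0<|T|\le2r). \tag{6}
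$$
By Hoeffding's inequality, random signs fail with probability at most $2J^2e^{-\xi^2n/2}+2(n+1)^{2r}e^{-n/2}$. This is below one for large $n$.

**Constants.** Let $M=J/\xi^2$. Choose $t_0\in(0,1)$ such that the integral of $\log(1+4/t^2)$ over $(0,\infty)\setminus[t_0,1/t_0]$ is at most $\xi$. Take $m$ from Lemma IV.4 with $C=2/t_0^2$ and $\epsilon'=\xi t_0/M$.

**Blocks.** Let $A=\bigoplus_{j=1}^J\mathbb C^{d_j}$ with $d_j=d_1\lceil M/\xi\rceil^{j-1}$, and let $P_j$ project onto the $j$-th block. For $f=1,\dots,m$ let $U_f=\bigoplus_jU_{f,j}$, with independent Haar unitaries $U_{f,j}$. We take $d_1$ large and fix a realization for which Lemma IV.4 holds in every block and (9) below holds as well.

Let $\gamma_1,\dots,\gamma_n$ be pairwise anticommuting Hermitian unitaries on a system $E$, and let $\pi_E$ be its maximally mixed state. Define
$$
Z_a=\sum_j\sigma_{j,a}P_j,\qquad S=\frac1{\sqrt n}\sum_aZ_a\otimes\gamma_a=\sum_jP_j\otimes S_j,\qquad\Pi=\frac{\mathbb 1+S}2 .
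$$
Each $S_j$ is a traceless Hermitian unitary, and $S_iS_j+S_jS_i=2c_{ij}\mathbb 1$ with $c_{ij}=\sigma_i\cdot\sigma_j/n$. Hence $\Pi$ is a projection, and
$$
\mathcal A_f(X)=\tfrac12(X+U_fXU_f^*),\qquad\mathcal B(X)=2\,\Pi(X\otimes\pi_E)\Pi
$$
are channels. With $\theta_0=1/\sqrt2$, our basic channel is the flagged mixture
$$
\mathcal N_0=\bigoplus_{f=1}^m\frac{\theta_0}m\,\mathcal A_f\ \oplus\ (1-\theta_0)\,\mathcal B .
$$

The two kinds of noise play opposite roles. The channels $\mathcal A_f$ damage operators that fill a block, but on average they barely affect operators whose rank is much smaller than the blocks they occupy. The channel $\mathcal B$ is noiseless inside each block and damages coherence between blocks.

### C. The expansion coefficient

We first allow an error that depends on the rank, and then remove it.

**Proposition IV.5.** *If $X$ is Hermitian, $\|X\|\le1$ and $\operatorname{rank}X\le R$, then $\|\mathcal N_0(X)\|_1\ge\theta_0\|X\|_1-O(\xi)R$.*

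*Proof.* Call a block small if $d_j<\xi R$ and large if $d_j\ge MR$. At most one block, say block $i$, is neither. The small blocks have total dimension at most $2\xi R$. Deleting their rows and columns changes $X$ by at most $4\xi R$ in trace norm, so we may assume that $X$ vanishes there.

Write $X$ as a block matrix, with index 1 for block $i$ and index 2 for the large blocks. If there is no block $i$, the first part is empty, and then $a(X)=\|X\|_1$ and $b(X)=0$. We will show
$$
\frac1m\sum_f\|\mathcal A_f(X)\|_1\ge a(X)-O(\xi)R,\qquad\|\mathcal B(X)\|_1\ge b(X)-O(\xi)R. \tag{7}
$$
Since $1-\theta_0=\theta_0(\sqrt2-1)$, the claim then follows from Lemma IV.3.

*The channels $\mathcal A_f$.* For each large block let $Q_j$ project onto $P_j(\operatorname{ran}X)$, and let $Q=\sum_jQ_j$. Part 2 of Lemma IV.4 gives
$$
\frac1m\sum_f\|QU_fQ\|_2^2\le J\cdot\frac{2R}M=2\xi^2R .
$$
On $\mathbb C^{d_i}\oplus\operatorname{ran}Q\oplus\operatorname{ran}Q$ define $T_f(x,y,y')=x+y+U_fy'$. Then $2\mathcal A_f(X)=T_fY_fT_f^*$, where
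$$
Y_f=\begin{pmatrix}X_{11}+U_{f,i}X_{11}U_{f,i}^*&X_{12}&U_{f,i}X_{12}\\X_{21}&X_{22}&0\\X_{21}U_{f,i}^*&0&X_{22}\end{pmatrix}.
$$
We have $\|Y_f\|_2\le2\sqrt R$ and $\|T_f\|\le\sqrt2$. Also,
$$
\||T_f|-\mathbb 1\|_2\le\|T_f^*T_f-\mathbb 1\|_2=\sqrt2\,\|QU_fQ\|_2 .
$$
The operators $T_fY_fT_f^*$ and $|T_f|Y_f|T_f|$ have the same trace norm. By Hölder's inequality, it differs from $\|Y_f\|_1$ by at most $7\sqrt R\,\|QU_fQ\|_2$. The average of this error over $f$ is $O(\xi)R$.

Applying (2) to $Y_f$ gives
$$
\tfrac12\|Y_f\|_1=\|X_{22}\|_1+\frac1\pi\int_0^\infty\log|\det(1+\zeta_t+U_{f,i}\zeta_tU_{f,i}^*)|\,dt .
$$
The integrand is nonnegative, so we may restrict the integral to $[t_0,1/t_0]$. There $\|\zeta_t\|\le C$, and part 1 of Lemma IV.4 applies with total error at most $\epsilon'd_i/t_0\le\xi R$. For the remaining $t$,
$$
\log\Psi(\zeta_t)\le\log|\det(1+2\zeta_t)|\le\log|\det(1+i\tilde X/t)|\le\tfrac R2\log(1+4/t^2).
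$$
So these $t$ contribute at most $\xi R$ to $a(X)$. This proves the first part of (7).

*The channel $\mathcal B$.* We may assume that block $i$ exists. Let $E_\pm=(\mathbb 1\pm S_i)/2$, which are projections of rank $\dim E/2$. Since $E_\pm S_jE_\pm=\pm c_{ij}E_\pm$, we have
$$
(\mathbb 1\otimes E_\pm)\Pi(\mathbb 1\otimes E_\pm)=K_\pm^2\otimes E_\pm,\qquad K_\pm=\sum_j\sqrt{\tfrac{1\pm c_{ij}}2}\,P_j .
$$
Splitting $\pi_E=(E_++E_-)/\dim E$ therefore writes $\mathcal B(X)$ as a sum of two terms, with trace norms $\|K_\pm XK_\pm\|_1$. Hence
$$
\|\mathcal B(X)\|_1\ge\|K_+XK_+\|_1-\|K_-XK_-\|_1 .
$$
By (6), $K_+$ is within $\xi$ of $P_i+P_i^\perp/\sqrt2$ and $K_-$ is within $\xi$ of $P_i^\perp/\sqrt2$ in operator norm. The second part of (7) now follows from (3). ∎

**Proposition IV.6.** *For all Hermitian $X$, $\ \|\mathcal N_0(X)\|_1\ge\big(\theta_0-O(1/\log(1/\xi))\big)\|X\|_1$.*

*Proof.* For Hermitian $Y,Y'$, pinching with the support projection of $Y$ gives
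$$
\|Y+Y'\|_1\ge\|Y\|_1+\|Y'\|_1-3\operatorname{rank}(Y)\,\|Y'\| .
$$
Each branch $\mathcal C\in\{\mathcal A_1,\dots,\mathcal A_m,\mathcal B\}$ satisfies $\operatorname{rank}(\mathcal C(X))\,\|\mathcal C(X')\|\le2\operatorname{rank}(X)\|X'\|$. Therefore
$$
\|\mathcal N_0(X+X')\|_1\ge\|\mathcal N_0(X)\|_1+\|\mathcal N_0(X')\|_1-6\operatorname{rank}(X)\|X'\|. \tag{8}
$$

Let $\nu(y)$ count the eigenvalues of $X$ with modulus above $y$. Put $y_k=\xi^{k+\omega}$ for $k\in\mathbb Z$, with $\omega\in[0,1]$. The average of $\Sigma=\sum_ky_k\,\nu(y_k)$ over $\omega$ is $\|X\|_1/\log(1/\xi)$. Fix an $\omega$ for which $\Sigma$ is at most this average.

Let $X_k$ be the spectral part of $X$ with moduli in $(y_{k+1},y_k]$. Then
$$
\operatorname{rank}X_k\le\nu(y_{k+1}),\qquad\|X_k\|\le y_{k+1}/\xi,\qquad\Big\|\sum_{l>k}X_l\Big\|\le y_{k+1}.
$$
Applying (8) repeatedly, and then Proposition IV.5 to each $X_k/y_k$, gives
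$$
\|\mathcal N_0(X)\|_1\ge\sum_k\|\mathcal N_0(X_k)\|_1-6\Sigma\ge\theta_0\|X\|_1-O(\Sigma). \qquad∎
$$

### D. Left inverses

Consider the group $\Gamma=F_m\times\mathbb Z_2^n$, where $F_m$ is the free group. We write its elements as $g=(w,T)$, with $w$ a reduced word and $T\subseteq\{1,\dots,n\}$, and set $|g|=|w|+|T|$. It is represented on $A$ by $V_g=w(U_1,\dots,U_m)\prod_{a\in T}Z_a$.

Let $|\psi\rangle=J^{-1/2}\sum_j|\psi_j\rangle$, with independent uniformly random unit vectors $\psi_j\in\mathbb C^{d_j}$. Its law is invariant under every $V_g$. We write $\psi=|\psi\rangle\langle\psi|$ and $\psi_g=V_g\psi V_g^*$.

Let $\psi'$ be an independent copy of $\psi$. Let $G$ be the Gram matrix of the vectors $V_g|\psi\rangle$ and $V_g|\psi'\rangle$ with $|g|\le r$. Its size does not depend on $d_1$, and its off-diagonal entries are of two kinds.

* An entry involving different words, or both $\psi$ and $\psi'$, tends to zero in probability as $d_1\to\infty$. This follows from (R1) and the bound $\mathbb E|\langle\psi_j|V|\psi_j\rangle|^2\le|\tau[V]|^2+1/d_j$ for unitary $V$.
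* The other entries are at most $n^{-r-1}$ in modulus by (6), and each row has at most $(n+1)^r$ of them.

Hence, with probability tending to one over the unitaries,
$$
\mathbb E_{\psi,\psi'}\|G-\mathbb 1\|^2\le\xi^2. \tag{9}
$$

Put $c_k=(-1)^k(1-k/r)_+$ and define the test operator
$$
W_\psi=\sum_gc_{|g|}\,\psi_g .
$$
We will use that $\|\sum_{|g|\le r}\beta(g)\psi_g\|\le\|G\|\max_g|\beta(g)|$ for real coefficients $\beta$.

**Lemma IV.7.** *Every linear map $\mathcal K$ from the Hermitian output operators of $\mathcal N_0$ to $\mathcal H(A)$ satisfies*
$$
\big|\mathbb E\operatorname{Tr}[W_\psi\,\mathcal K(\mathcal N_0(\psi))]\big|\le O(\xi)\,\|\mathcal K\| .
$$

*Proof.* We treat each branch separately and also write $\mathcal K$ for its restriction to that branch. Multiplying $g$ by a generator or its inverse changes $|g|$ by exactly one. Moreover, $|c_k+c_{k+1}|\le1/r$.

For $\mathcal A_f$, invariance of the law of $\psi$ turns the expectation into
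$$
\tfrac12\,\mathbb E\operatorname{Tr}\big[(W_\psi+W_{U_f^*\psi U_f})\,\mathcal K(\psi)\big].
$$
The operator in parentheses is a combination of the $\psi_g$, $|g|\le r$, with coefficients of modulus at most $1/r$. So the expectation is at most $\|\mathcal K\|\,\mathbb E\|G\|/(2r)$ in modulus.

For $\mathcal B$, the identity $\Pi S=\Pi$ gives
$$
\mathcal B(\psi)=\Pi\Big(\sum_aY_a\Big)\Pi,\qquad Y_a=\frac1{\sqrt n}(Z_a\psi+\psi Z_a)\otimes\gamma_a\pi_E .
$$
Put $\mathcal K'(Y)=\mathcal K(\Pi Y\Pi)$, so that $\|\mathcal K'\|\le\|\mathcal K\|$. The operator $Y_a$ is unchanged under $\psi\mapsto Z_a\psi Z_a$. In the $a$-th term we may therefore replace $W_\psi$ by $\frac12(W_\psi+W_{Z_a\psi Z_a})$. The expectation becomes
$$
\frac12\,\mathbb E\sum_{g=(w,T)}\sum_a\big(\beta_0(g)+\beta_1(g)\mathbf 1_{a\in T}\big)\operatorname{Tr}[\psi_g\,\mathcal K'(Y_a)], \tag{10}
$$
where $\beta_0(g)=c_{|g|}+c_{|g|+1}$ and $\beta_1(g)=c_{|g|-1}-c_{|g|+1}$, with $\beta_1=0$ if $T$ is empty. Both vanish for $|g|>r$, and $|\beta_0|\le1/r$, $|\beta_1|\le2/r$.

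For any signs $e_a$, the operator $n^{-1/2}\sum_ae_aZ_a\otimes\gamma_a$ is unitary. Hence $\|\sum_ae_aY_a\|_1\le2$. In particular, the $\beta_0$ part of (10) is at most $\|\mathcal K\|\,\mathbb E\|G\|/r$ in modulus.

For the $\beta_1$ part, take independent uniform signs $e_a$. For nonempty $T$ put $e_T=\sum_{a\in T}e_a$ and
$$
\chi_T=\frac{|T|\operatorname{sgn}(e_T)}{\mathbb E|e_T|}.
$$
By symmetry, $\mathbb E_e[e_a\chi_T]=\mathbf 1_{a\in T}$. The fourth moment bound $\mathbb E|e_T|\ge\sqrt{|T|/3}$ gives $|\chi_T|\le\sqrt{3r}$. The $\beta_1$ part equals
$$
\frac12\,\mathbb E_{\psi,e}\operatorname{Tr}\Big[\Big(\sum_g\beta_1(g)\chi_T\,\psi_g\Big)\,\mathcal K'\Big(\sum_ae_aY_a\Big)\Big],
$$
which is at most $2\sqrt{3/r}\,\|\mathcal K\|\,\mathbb E\|G\|$ in modulus. The claim follows from (9) and $r\ge\xi^{-2}$. ∎

*Proof of Theorem IV.1.* For $s\in[0,1]$ let $\mathcal N_s=s\,\mathrm{id}\oplus(1-s)\mathcal N_0$. Let $\mathcal L$ be a left inverse of $\mathcal N_s$, with norm $\Lambda$. Note that $\Lambda\ge1$.

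Put $\rho=\mathbb E\psi$. Extend $\mathcal L$ to all Hermitian operators by $\mathcal K(Y)=\mathcal L(Y-\operatorname{Tr}(Y)\,(\rho\oplus0))$, so that $\|\mathcal K\|\le2\Lambda$. Then
$$
\mathcal K(\mathcal N_s(\psi))=\psi+Y_0,\qquad Y_0=\mathcal K(\mathcal N_s(\rho))-\rho,\qquad\|Y_0\|_1\le3\Lambda .
$$
By (9), $\mathbb E\operatorname{Tr}[W_\psi\psi]\ge1-\xi^2$. The operator $\mathbb EW_\psi=(\sum_gc_{|g|})\rho$ has norm at most $\xi$ for large $d_1$, because $\|\rho\|\le1/d_1$. Hence
$$
\mathbb E\operatorname{Tr}[W_\psi\,\mathcal K(\mathcal N_s(\psi))]\ge1-O(\xi)\Lambda .
$$

We now bound the same quantity from above. By Lemma IV.7, the branch $\mathcal N_0$ contributes $O(\xi)\Lambda$. The identity branch contributes
$$
s\,\mathbb E\operatorname{Tr}\big[W_\psi\,\mathcal L((\psi-\psi')\oplus0)\big]=\frac s2\,\mathbb E\operatorname{Tr}\big[(W_\psi-W_{\psi'})\,\mathcal L((\psi-\psi')\oplus0)\big]\le s\Lambda\,\mathbb E\|G\|\le s\Lambda(1+\xi).
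$$
Comparing the two bounds gives $\check\lambda(\mathcal N_s)\le s+O(\xi)$.

By Proposition IV.6, $\|\mathcal N_s(X)\|_1\ge(s+(1-s)\theta_\xi)\|X\|_1$ for some $\theta_\xi\le\theta_0$ with $\theta_\xi\to\theta_0$ as $\xi\to0$. Choose $s=(\theta-\theta_\xi)/(1-\theta_\xi)$, which makes this factor equal to $\theta$. As $\xi\to0$, $s$ tends to $(\sqrt2\theta-1)/(\sqrt2-1)$. ∎

## V. Applications and Extensions

### A. Error cancellation

The effect of noise can be undone for one observable at a time [15], or for all observables at once through a quasi-probability decomposition $\mathrm{id}=\sum_kq_k\,\mathcal D_k\circ\mathcal N$ with channels $\mathcal D_k$ [16], [17]. Our results locate the point at which the costs of these two tasks separate.

Take the channel of Theorem IV.1 with $\theta=1/\sqrt2$. By Hahn–Banach, every observable $O$ equals $\mathcal N^*(O')$ for some $O'$ with $\|O'\|\le\sqrt2\,\|O\|$. Yet every decomposition of the identity has $\sum_k|q_k|\ge1/\epsilon$.

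Conversely, if $\check\mu>1/2$, the Neumann series for $\check\mu\,\mathrm{id}+(1-\check\mu)\mathcal M$ gives a decomposition of total weight $1/(2\check\mu-1)$. By Theorem III.1, this weight stays bounded for fixed $\theta>1/\sqrt2$ and all sufficiently large $d$.

### B. Complemented subspaces

For $\theta=1/\sqrt2$, our channel embeds $(\mathcal H(A),\|\cdot\|_1)$ into $(\mathcal H(B),\|\cdot\|_1)$ with distortion at most $\sqrt2$. A projection $\mathcal P$ onto its range gives the left inverse $\mathcal N^{-1}\circ\mathcal P$. Hence $\|\mathcal P\|\ge1/(\sqrt2\,\epsilon)$.

Dor's improvement from $\sqrt2$ to $1.6$ for real scalars therefore has no analogue for Hermitian matrices, even for completely positive and trace preserving embeddings.

## VI. Conclusions

We have determined when degradation into a channel on the input space, or more generally linear inversion, gives a dimension-free lower bound on the trace distance expansion coefficient. This happens exactly above $1/\sqrt2$. There, in large dimension, a single SDP attains the best worst-case guarantee up to a factor $1.21$.

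Three questions remain open. First, for $1/\sqrt2<\theta<1$ we have only placed the optimal asymptotic guarantee between $2\theta^2-1$ and $(\sqrt2\theta-1)/(\sqrt2-1)$. Second, our channels are random and very large, and we prove no rate for the decay of $\check\lambda$ with $d$. Third, we prove the lower bound on their expansion only without a reference system, so the threshold for the complete expansion coefficient of [6] may be smaller.

## Appendix A: Proof of Lemma IV.4

For part 2, write $Q$ as its traceless part plus $(\operatorname{Tr}Q/k)\mathbb 1$. Since $\|QU_fQ\|_2^2=\operatorname{Tr}[QU_fQU_f^*]$, the claim follows from (R3) for large $m$.

We prove part 1 in three steps.

**Step 1: free copies.** Let $\eta=\frac12+\zeta$, and let $\eta'$ be a free copy of $\eta$. Write $\langle\cdot\rangle$ for the average over the eigenvalues $\lambda$ of $\eta$. We show that
$$
\operatorname{Re}\tau[\log(\eta+\eta')]\ge\big\langle\log(\operatorname{Re}\lambda+|\lambda|)\big\rangle=\tfrac1k\log\Psi(\zeta). \tag{11}
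$$

We use the fixed point description of free subordination [18]. For $s\ge0$ consider
$$
h_s(v)=\big\langle(v+\lambda+s)^{-1}\big\rangle^{-1}-v
$$
on the right half-plane. Inversion maps $\{\operatorname{Re}u\ge c\}$ into a disc for $c>0$, so convexity gives $\operatorname{Re}h_s\ge\frac12+s$. The function $h_s$ is also bounded, since it extends continuously to the imaginary axis and has a finite limit at infinity.

Thus $h_s$ maps the half-plane into a compact subset of itself. It has a unique fixed point $v=v(s)$, which is attracting and hence real-analytic in $s$. Moreover, $v(s)=s+O(1)$ as $s\to\infty$, with a constant depending on $\eta$.

Put $\eta_s=\eta+s$ and $D=(\eta_s-v)(\eta_s+v)^{-1}$, and define $\eta_s'$ and $D'$ in the same way from $\eta'$. The fixed point equation says that $\tau[D]=0$. By freeness, $\tau[(DD')^l]=0$ for all $l\ge1$. For large $s$ we have $\|D\|<1$, so $\tau[\log(1-DD')]=0$. Now apply the multiplicative Fuglede–Kadison determinant [19] to
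$$
2v\,(\eta_s+\eta_s')=(\eta_s+v)(1-DD')(\eta_s'+v).
$$
For large $s$ this gives
$$
\operatorname{Re}\tau[\log(\eta_s+\eta_s')]=\Big\langle\log\frac{|v+\lambda+s|^2}{2|v|}\Big\rangle .
$$
Both sides are real-analytic in $s$, so the identity also holds at $s=0$.

At $s=0$ put $w=|v+\lambda|^{-2}$. The conjugate of the fixed point equation is $\langle w(v+\lambda)\rangle=v/(2|v|^2)$. Therefore $\langle w\lambda\rangle=\beta v$ with $\beta$ real, and taking real parts shows $\beta>0$. It follows that
$$
1=\langle w|v+\lambda|^2\rangle=\langle w(|v|^2+|\lambda|^2)\rangle+2\beta|v|^2\ge2|v|\,\big\langle w(|\lambda|+\operatorname{Re}\lambda)\big\rangle .
$$
Jensen's inequality gives $\langle\log(2|v|\,w\,(|\lambda|+\operatorname{Re}\lambda))\rangle\le0$, which is (11).

**Step 2: the mean.** Let $\Phi_\zeta$ be the left-hand side of part 1. If $\operatorname{Re}T\ge1$ and $\|T\|^2\le L$, then $\|1-T/L\|^2\le1-1/L$. So the power series for $\log(T/L)$ converges uniformly over such $T$. By (R1) and (11),
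$$
\mathbb E\,\Phi_\zeta\ge\log\Psi(\zeta)-o(k),
$$
uniformly over the admissible $\zeta$.

**Step 3: uniformity.** On the convex set $\{\operatorname{Re}T\ge1\}$ we have $\|T^{-1}\|\le1$. Hence $\log|\det T|$ is $1$-Lipschitz there for the trace norm, and $\Phi_\zeta$ is $2C\sqrt{k/m}$-Lipschitz in the unitaries. By (R2), for any $\varepsilon>0$,
$$
\Pr[\Phi_\zeta\le\mathbb E\Phi_\zeta-\varepsilon k]\le\exp\big(-mk(k-2)\varepsilon^2/(96C^2)\big).
$$
The admissible $\zeta$ have an $\varepsilon$-net in operator norm with at most $(1+2C/\varepsilon)^{2k^2}$ points. Moving $\zeta$ by $\varepsilon$ changes $\Phi_\zeta$ and its mean by at most $2\varepsilon k$ each.

For $m$ large in terms of $C$ and $\varepsilon$, a union bound shows that $\Phi_\zeta\ge\mathbb E\Phi_\zeta-5\varepsilon k$ for all admissible $\zeta$, with probability tending to one. Taking $\varepsilon=\epsilon'/6$ and using Step 2 completes the proof. ∎
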